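# Learning the transfer map from unpaired sources: minimax rates in tessellation localized transfer learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the compositional model of tessellation localized transfer learning, the target regression function is, on each cell, a smooth transformation of the source regression function. We study how accurately this transfer map can be learned from one or several sources. Each sample has its own covariates, and the design densities are only known to be bounded above and below. The rate is the sum of a resolution term and a matching term. The matching term solves an equation with one factor per source, so the costs of scarce sources multiply. We prove that the resulting exponent is minimax for one source of any smoothness, and for several sources of smoothness at most one. For every smoothness, and any number of sources up to the dimension, we find the exact source-size exponent beyond which the map can be learned as if the sources were known. The estimator combines matching with a small linear program.

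## 1. Introduction

Transfer learning uses abundant data on source tasks to compensate for scarce data on a target task. It rests on a relation between the tasks, and this relation is of interest in its own right. It describes how the populations differ, and it tells us how to recalibrate any later model of the source. It is hard to observe, because source and target responses are recorded on different individuals.

Halconruy, Bobbia and Lejamtel [5] describe the relation by a **compositional transfer model**: on each cell of a tessellation of $[0,1]^d$, the target function is $g_\ell\circ f_{\mathcal S}$. They state an upper bound for estimating $g_\ell$, with no corresponding lower bound. Among future directions they name multiple sources and phase transitions in the sample sizes.

In this work, we address both directions for the **transfer map**. Consider $n$ target observations and $k$ sources with $m_1\le\dots\le m_k$ observations, where $m:=m_1\ge n$. The sources have smoothness $\beta$ and the map has smoothness $\gamma>1$. Up to a factor $n^{o(1)}$, we obtain the pointwise rate
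$$
\rho+m^{-\frac{\gamma\beta}{2\beta+d}},
$$
where $\rho\in(0,1]$ is the unique solution of
$$
n\,\rho^{2+k/\gamma}\prod_{j=1}^k t_j^{\,d}=1,
\qquad t_j=\min\Big\{1,\big(\rho\,m_j^{\beta/d}\big)^{1/(\beta\wedge1)}\Big\}. \tag{1}
$$
We show that this exponent cannot be improved when $k=1$ or $\beta\le1$.

The second term of the rate is a **resolution term**: oscillations of $g_\ell$ finer than the estimation error of a source cannot be located. The first is a **matching term**. With probability of order $t_j^d$, source $j$ is sampled close enough to a given target point to be read there with bias $\rho$. Equation (1) is the usual bias-variance balance for the target points that are matched in *all* sources at once. The lower bound shows that the other target points do not improve the exponent, even when all designs are within one percent of uniform.

### 1.1. Related work

*Nonparametric transfer.* Cellwise transfer functions were introduced for classification by Reeve, Cannings and Samworth [11]. Cai and Pu [2] and Chai et al. [3] give minimax rates for the target regression function under other transfer conditions. Xiang, Zhou and Yang [16] treat a known link. Closest to our question is Theorem 6 of [5], discussed in Remark 2.

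*Generated covariates.* Mammen, Rothe and Schienle [9] analyze plug-in regression on an estimated covariate. Wu et al. [15] propose debiased estimators and leave minimax lower bounds open. The estimand in these papers is a conditional mean given the index, and no exact composition is required. Our matching term comes from a different difficulty, namely unpaired samples with unknown designs.

*Rough designs.* Robins et al. [12] use close pairs for variance estimation. Gao and Han [4] estimate a difference of regression functions by discarding poorly matched points, and for $k=1$, $\beta\le1$, our matching term is the analogue of their rate. Kennedy et al. [7] treat heterogeneous effects under conditions on the design. Aronow and Lopatto [1] prove lower bounds for variance estimation under rough design by moment matching. Hou and Li [6] show that design smoothness changes the rate for treatment effects.

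Correcting close pairs at a coarser scale, and perturbing the design jointly with the regression function, are ideas from this literature. The additional difficulties here are that several sources must be handled at once, and that the perturbation to be hidden depends on the random sources that hide it.

*Other tools.* Our estimator uses Wald's grouping method [14]. The resolution term is akin to the rates for nonsmooth functionals of Lepski, Nemirovski and Spokoiny [8]. Its proof uses the erasure comparison of Polyanskiy and Wu [10].

### 1.2. Organization of the paper

Section 2 gives the model and the estimator. Section 3 states the risk bounds, Section 4 illustrates the phases, and Section 5 lists what remains open. The main proofs are in Appendices A–D.

## 2. Problem formulation and algorithm

### 2.1. Statistical setting

Let $1\le k\le d$. We observe $k+1$ independent samples of i.i.d. pairs $(X,Y)\in[0,1]^d\times\mathbb R$. The target sample has size $m_0=n$ and follows $Y=f_{\mathcal T}(X)+\varepsilon$. Source $j$ has size $m_j$ and follows $Y=f_j(X)+\varepsilon$. We write $f=(f_1,\dots,f_k)$, and assume $n\le m=m_1\le\dots\le m_k$.

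**Assumption 1 (Compositional model).** There are a known finite measurable partition $(\mathcal A_\ell)$ of $[0,1]^d$ and functions $g_\ell:\mathbb R^k\to\mathbb R$ such that $f_{\mathcal T}=g_\ell\circ f$ on $\mathcal A_\ell$.

Fix a cell $\mathcal A$ with nonempty interior, and let $g$ be its transfer map. We estimate $g$ at a given point, which we take to be $0$ after translating the source responses. Put
$$
\underline\beta=\lceil\beta\rceil-1,\quad \underline\gamma=\lceil\gamma\rceil-1,\quad
\delta=\Big(\frac{\log m}{m}\Big)^{\frac{\beta}{2\beta+d}},\quad \rho_0=n^{-\frac{\gamma}{2\gamma+k}}.
$$
Here $\rho_0$ is the rate with known sources. By (1), $\rho\ge\rho_0\ge n^{-1/2}$.

### 2.2. Algorithm

A *stencil* of degree $r$ in dimension $p$ is a finite family of disjoint cubes $B_l\subset[0,1]^p$ with the following property. For all probability measures $\mu_l$ on $B_l$, the linear map $P\mapsto(\int P\,d\mu_l)_l$ is bijective on polynomials of degree at most $r$, with inverse bounded uniformly in $(\mu_l)$. Small cubes around the points of a unisolvent set form a stencil, by perturbation of an invertible matrix.

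Fix a stencil of degree $\underline\beta$ in dimension $d$. Its rescaled copy in a cube $Q$ is called the stencil of $Q$. Fix also a stencil $(B_l)$ of degree $\underline\gamma$ in dimension $k$, and let $B_l'$ be the cube concentric with $B_l$ of half its side.

For $0\le j\le k$, let $\mathcal G_j$ be the dyadic grid of side $h_j\in(m_j^{-1/d}/2,\,m_j^{-1/d}]$. Each $\mathcal G_j$ refines $\mathcal G_0$. Set $b=\max(\rho^{1/\gamma},C_0\delta)$, with $C_0$ a large constant. Split each source sample into three nearly equal parts. Whenever several observations qualify for a role, take the first.

**Algorithm 1 (Matched estimation of the transfer map).**

**Step 1: Pilot.** From the first parts, compute the estimator $\hat f$ of Lemma 1.

**Step 2: Matching.** Call a target point $X_i$ *matched* if, for every $j\in[k]$, the cube $Q\in\mathcal G_j$ containing it also contains

- an observation $(X',Y')$ from the second part of source $j$ with $|X'-X_i|_\infty\le t_jh_j$;
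- an observation from the third part of source $j$ in each cube of the stencil of $Q$.

Let $\hat P$ be the polynomial of degree at most $\underline\beta$ interpolating the latter observations. Set
$$W_{ij}=Y'+\hat P(X_i)-\hat P(X'),\qquad W_i=(W_{ij})_{j\in[k]}.$$

**Step 3: Grouping.** For each $l$, form a group $G_l$ by taking from each cube of $\mathcal G_0$ one matched point $X_i\in\mathcal A$ with $\hat f(X_i)/b\in B'_l$, if there is one.

**Step 4: Fit.** Among polynomials $\Pi$ of degree at most $\underline\gamma$ with coefficients in $[-L,L]$, where $L$ is the Hölder radius below, let $\hat\Pi$ minimize
$$
\max_l\Big|\frac1{|G_l|}\sum_{i\in G_l}\Big\{Y_i-\Pi(\hat f(X_i))-\nabla\Pi(\hat f(X_i))\cdot\big(W_i-\hat f(X_i)\big)\Big\}\Big|.
$$
Return $\hat g=\hat\Pi(0)$, or $0$ if a group is empty.

**Remark 1.** Step 4 is a linear program of fixed size. Of the tessellation, the algorithm needs only a subset of the cell on which Assumption 5 below holds.

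## 3. Risk bounds for the transfer map

### 3.1. Assumptions

**Assumption 2 (Design).** The $k+1$ covariate densities are unknown and take values in $[1/A,A]$, for a fixed $A>1$.

**Assumption 3 (Regularity).** We have $f_j\in\text{Höl}(\beta,L)$ and $g_\ell\in\text{Höl}(\gamma,L)$, with $\beta>0$ and $\gamma>1$. Membership in $\text{Höl}(\beta,L)$ means that the derivatives of order at most $\underline\beta$ are bounded by $L$, and those of order $\underline\beta$ are $(\beta-\underline\beta)$-Hölder with constant $L$.

**Assumption 4 (Noise).** In each sample, $\mathbb E[\varepsilon|X]=0$ and $\mathbb E[e^{|\varepsilon|/\sigma}|X]\le2$.

**Assumption 5 (Coverage).** For every cube $B\subset[-\kappa,\kappa]^k$,
$$\mathrm{Leb}\{x\in\mathcal A:f(x)\in B\}\ge\kappa\,\mathrm{Leb}(B).$$

Assumption 5 makes $g(0)$ identifiable. It holds for some $\kappa>0$ if $f$ is $C^1$ and has rank $k$ at an interior point of $\mathcal A$ where it vanishes.

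Let $\mathcal P$ be the class of models satisfying Assumptions 1–5, and let
$$
\mathcal R=\inf_{\tilde g}\sup_{\mathcal P}\big(\mathbb E(\tilde g-g(0))^2\big)^{1/2}.
$$
Constants may depend on $d,k,\beta,\gamma,L,A,\sigma,\kappa,\mathcal A$, and on $\epsilon$ where it appears. All statements are for $n$ large, uniformly in the $m_j$.

### 3.2. Risk upper bound

**Theorem 1 (Upper bound).** Algorithm 1 satisfies
$$\sup_{\mathcal P}\mathbb E(\hat g-g(0))^2\lesssim\rho^2+\delta^{2\gamma}.$$

By (1), $\rho\le\max(\rho_0,m^{-\beta/d})$. The contribution of the sources to the error is therefore polynomially smaller than their own estimation error $\delta$.

### 3.3. Minimax lower bounds

From now on $\kappa\le\kappa_0$, where $\kappa_0>0$ is given by Lemma 2. Some such condition is needed for $\mathcal P$ to be nonempty.

**Theorem 2 (Resolution bound).** We have $\mathcal R\gtrsim(\delta/\log m)^\gamma$. This holds even with known uniform designs and Gaussian noise.

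If $\beta\le1$, put $\rho_-=\rho$. If $\beta>1$, let $\rho_-$ solve (1) with the product reduced to its factor $j=1$.

**Theorem 3 (Matching bound).** We have $\mathcal R\gtrsim\rho_0$, and $\mathcal R\gtrsim n^{-\epsilon}\rho_-$ for every $\epsilon>0$.

**Corollary 1 (Minimax rate).** Suppose that $k=1$, or $\beta\le1$, or $t_j=1$ for all $j\ge2$. Then
$$
\mathcal R=n^{o(1)}\Big(\rho+m^{-\frac{\gamma\beta}{2\beta+d}}\Big).
$$
If moreover all sources have size $m$, then
$$
\mathcal R=n^{o(1)}\Big(n^{-\frac{\gamma}{2\gamma+k}}+\big(n\,m^{k(\beta\vee1)}\big)^{-\frac1{2+k/\gamma+kd/(\beta\wedge1)}}+m^{-\frac{\gamma\beta}{2\beta+d}}\Big).
$$

*Proof.* In each case $\rho_-=\rho$. If $m$ exceeds a large fixed power of $n$, then $\delta^\gamma\le\rho$. Otherwise $\log m\asymp\log n$. Combine Theorems 1–3, and solve (1) for the last formula. ∎

The next result requires none of the conditions of Corollary 1.

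**Corollary 2 (Phase transition).** Let $m\asymp n^\mu$ with $\mu\ge1$, and put
$$
\mu^\star=\frac{\max(2\beta+d,\ \gamma d)}{\beta(2\gamma+k)}.
$$
If $\mu>\mu^\star$, then $\mathcal R\asymp\rho_0$. If $\mu<\mu^\star$, then $\mathcal R\ge n^c\rho_0$ for some $c>0$.

*Proof.* If $\mu>\mu^\star$, then $\delta^\gamma\le\rho_0$ and $\rho_0m^{\beta/d}\ge1$, so $\rho=\rho_0$. If $\mu<\mu^\star$, then either $\delta^\gamma/\rho_0$ is polynomially large, or $\rho_0m^{\beta/d}$ is polynomially small. In the second case $\rho_-/\rho_0$ is polynomially large. Apply Theorem 2 or Theorem 3. ∎

**Remark 2 (Comparison with [5]).** For one source and a cell of fixed size, Theorem 6 of [5] states the squared rate $\rho_0^2+\delta^{2\gamma}$ for a plug-in estimator, under Gram and effective sample size conditions that we do not impose. The proof of Proposition 3 there bounds $|g(u)-g(v)|$ by a multiple of $|u-v|^\gamma$. For $\gamma>1$, this inequality holds only for constant $g$. Our results show that both announced terms are necessary. They also show that no estimator attains their sum over $\mathcal P$ when $\rho$ is polynomially larger.

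## 4. An illustration of the phases

Take $d=10$, $\beta=1$, $\gamma=3/2$ and $m_j=n^\mu$ for all $j$. Corollary 1 gives $\mathcal R=n^{-e+o(1)}$, with $e$ as follows.

| Sources | Resolution phase | Matching phase | Known-source phase |
|---|---|---|---|
| $k=1$ | $\mu/8$, for $\mu\le\frac{12}7$ | $\frac{3(1+\mu)}{38}$, up to $\mu=\frac{15}4$ | $3/8$ |
| $k=2$ | $\mu/8$, for $\mu\le\frac{12}{11}$ | $\frac{3(1+2\mu)}{70}$, up to $\mu=3$ | $3/10$ |
| $k=3$ | absent | $\frac{1+3\mu}{34}$, up to $\mu=\frac52$ | $1/4$ |

Each source function is itself estimable only with exponent $\mu/12$.

## 5. Conclusion and prospects

The accuracy of the transfer map is governed by the resolution of the smallest source sample and by the number of target points matched in all sources. Our bounds leave a factor $n^{o(1)}$ undetermined. When $\beta>1$ and at least two sources have $t_j<1$, we obtain the threshold of Corollary 2, but not in general the exponent below it. Adaptation to $(\beta,\gamma)$ and the regime $n>m$ also remain open.

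## Appendix A. Useful preliminary results

**Lemma 1 (Pilot).** There is an estimator, based on a third of each source sample, such that $\max_j\|\hat f_j-f_j\|_\infty\le C\delta$ with probability at least $1-1/m$.

*Proof.* Use a grid of side $h\asymp\delta^{1/\beta}$. In each grid cube, take the polynomial of degree at most $\underline\beta$ whose empirical mean on each stencil cube equals the mean response there. Since $mh^d\asymp\delta^{-2}\log m$, Chernoff's bound gives at least $c\delta^{-2}\log m$ points in every stencil cube, outside an event of probability $o(1/m)$. Bernstein's inequality then bounds all the noise averages by $C\delta$, outside another such event. Taylor remainders are $O(h^\beta)$, and the stencil property concludes. ∎

For the lower bounds, fix a cube $Q\subset\mathcal A$ with center $\bar x$ and half-side $w$. For $h>0$, define
$$
F_j(x)=\lambda\big(x_j-\bar x_j+h^\beta\cos(\pi x_j/h)\big),\qquad j\in[k].
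$$
If $h^\beta\le b$, then
$$\mathrm{Leb}\{x\in[0,1]^d:|F(x)|_\infty\le b\}\lesssim b^k. \tag{2}$$

**Lemma 2 (Admissible sources).** There are $\lambda,\kappa_0>0$ such that the following holds for all small $h$. Let $v=(v_1,\dots,v_k)$ be smooth, with
$$
\|\partial^\alpha v_j\|_\infty\le\tfrac\lambda4h^{\beta-|\alpha|}\qquad(|\alpha|\le\lceil\beta\rceil). \tag{3}
$$
Then the components of $f=F+v$ lie in $\text{Höl}(\beta,L)$ and are bounded by $\sigma/(20k)$, and Assumption 5 holds for $\kappa\le\kappa_0$.

*Proof.* The first two claims hold for small $\lambda$, because $h^{\beta-\underline\beta}\min(1,r/h)\le r^{\beta-\underline\beta}$ for all $r>0$.

Consider a slice of $Q$ with $x_{k+1},\dots,x_d$ fixed, and let $|y|_\infty\le\lambda w/2$. The function $f_j-y_j$ has opposite strict signs on the faces $x_j=\bar x_j\pm w$. It also has opposite strict signs on consecutive hyperplanes $x_j\in h\mathbb Z$ within distance $h^\beta/2$ of $\bar x_j+y_j/\lambda$.

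By the Poincaré–Miranda theorem, a box with such signs in all $k$ directions contains a zero of $f-y$ in its interior. So $y$ has at least
$$\max\{1,(h^{\beta-1}-2)_+^k\}\gtrsim(1+h^{\beta-1})^k$$
preimages in the slice. The Jacobian of $f$ on the slice is $O((1+h^{\beta-1})^k)$. The area formula and Fubini's theorem give Assumption 5. ∎

We write $\mathsf H$ for the Hellinger distance and $\mathrm{TV}$ for total variation.

**Lemma 3 (Poisson mixtures).** Let $\mu$ be a measure of mass at most one. Consider two Poisson processes with random intensities $\vartheta\,d\mu$, where $1\le\vartheta\le C_1$. Let $\varrho_r,\varrho_r'$ be the two expectations of $\vartheta^{\otimes r}$. Their laws satisfy
$$
\mathsf H^2\le e^{C_1+2}\sum_{r\ge1}\frac{2^r}{r!}\|\varrho_r-\varrho'_r\|^2_{L^2(\mu^r)}.
$$

*Proof.* Relative to intensity $\mu$, the likelihood of a configuration $(\zeta_i)$ is $\mathcal L_\vartheta=e^{-\int(\vartheta-1)d\mu}\prod_i\vartheta(\zeta_i)\ge e^{-C_1}$. Moreover
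$$\mathbb E_\mu[\mathcal L_\vartheta\mathcal L_{\vartheta'}]=\exp\int(\vartheta-1)(\vartheta'-1)\,d\mu.$$
If $\nu$ is the difference of the mixing laws, it follows that
$$
\mathsf H^2\le e^{C_1}\mathbb E_\mu\Big(\int\mathcal L_\vartheta\,d\nu\Big)^2=e^{C_1}\sum_{N\ge1}\frac1{N!}\Big\|\int(\vartheta-1)^{\otimes N}d\nu\Big\|^2.
$$
Expand the tensor power into $2^N$ terms. By Cauchy–Schwarz, the last squared norm is at most $2^N\sum_r\binom Nr\|\varrho_r-\varrho_r'\|^2$. Sum over $N$. ∎

We use the method of two fuzzy hypotheses [13, Section 2.7.4] in the following form. Suppose that two priors give mass $1-o(1)$ to $\mathcal P$, that $g(0)$ takes under them two fixed values at distance $\theta$, and that the two laws of the data have $\mathrm{TV}\le1/2$. Then $\mathcal R\gtrsim\theta$.

In all our priors, every cell has the same transfer map. We set $\sigma_0=\sigma/3$. Both $\mathcal N(0,\sigma_0^2)$ noise and responses bounded by $\sigma_0$ satisfy Assumption 4. We fix a smooth $\phi\ge0$, compactly supported in $D=(-1,1)^d$, with $\sum_{z\in\mathbb Z^d}\phi(\cdot-z)=1$. We write $\phi_z=\phi(\cdot/h-z)$ and $D_z=h(z+D)$, keeping only the $z$ for which $D_z$ meets $[0,1]^d$.

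## Appendix B. Proof of Theorem 1

The loss is at most $4L^2$ and $\rho^2\ge1/n$, so events of probability $O(\rho^2)$ may be discarded. Condition on a pilot satisfying the bound of Lemma 1.

**Step 1: Group sizes.** Let $E_l=\{x\in\mathcal A:\hat f(x)/b\in B'_l\}$. For $C_0$ large, we have $f/b\in B_l$ on $E_l$. Also, $E_l$ contains every $x\in\mathcal A$ for which $f(x)/b$ lies in the cube concentric with $B_l$ of a quarter of its side. Hence $\mathrm{Leb}(E_l)\gtrsim b^k$.

The size $|G_l|$ cannot decrease when observations are added. Replace the size of the target sample, and of each remaining source part, by an independent Poisson variable with half that mean. Except with probability $O(e^{-cn})$, this only removes observations. The cubes $Q\in\mathcal G_0$ now contribute independently.

Since $n\,\mathrm{Leb}(Q)\le1$, the set $Q\cap E_l$ contains a target point with probability $\gtrsim n\,\mathrm{Leb}(Q\cap E_l)$. Since $m_jh_j^d\asymp1$, that point is matched with probability $\gtrsim\prod_jt_j^d$. The expected number of contributing cubes is therefore
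$$\gtrsim nb^k\prod_jt_j^d\ge\rho^{-2}.$$
By Chebyshev's inequality, $\min_l|G_l|\gtrsim\rho^{-2}$ with probability $1-O(\rho^2)$. We return to the original samples and condition on covariates for which this holds.

**Step 2: Matched responses.** Within a group, the vectors $(Y_i,W_i)$ use disjoint observations, so they are independent. Their variances are bounded, by the stencil property.

If $\beta\le1$, then $\hat P$ is constant and $|\mathbb EW_{ij}-f_j(X_i)|\lesssim(t_jh_j)^\beta$. If $\beta>1$, then $\mathbb E\hat P$ interpolates $f_j$. Comparison with a Taylor polynomial gives $|\nabla(f_j-\mathbb E\hat P)|\lesssim h_j^{\beta-1}$ on the cube, so the bias is $O(t_jh_j^\beta)$. In both cases, by (1),
$$
|\mathbb EW_{ij}-f_j(X_i)|\lesssim t_j^{\beta\wedge1}h_j^\beta\le\rho .
$$

**Step 3: The fit.** Let $M_l\Pi$, $\hat M_l\Pi$ and $\bar Y_l$ be the averages over $G_l$ of
$$\Pi(f(X_i)),\qquad \Pi(\hat f(X_i))+\nabla\Pi(\hat f(X_i))\cdot(W_i-\hat f(X_i)),\qquad Y_i.$$
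The Taylor polynomial $\Pi^\star$ of $g$ at $0$ is feasible in Step 4 of the algorithm. Put
$$
\xi=\max_l\sup_{\Pi\text{ feasible}}|\hat M_l\Pi-M_l\Pi|,\qquad\xi'=\max_l|\bar Y_l-M_l\Pi^\star|.
$$
A second-order expansion of each monomial, with Steps 1–2, gives $\mathbb E\xi^2\lesssim\delta^4+\rho^2$. Taylor's formula for $g$ gives $\mathbb E\xi'^2\lesssim b^{2\gamma}+\rho^2$.

The criterion is at most $\xi+\xi'$ at $\Pi^\star$, hence also at $\hat\Pi$. Thus $\max_l|M_l(\hat\Pi-\Pi^\star)|\le4\xi+2\xi'$. The stencil property, applied to $(\hat\Pi-\Pi^\star)(b\,\cdot)$, yields
$$
\mathbb E(\hat g-g(0))^2\lesssim\rho^2+\delta^{2\gamma}+\delta^4.
$$

**Step 4: The second-order term.** We have $t_1^d\le m\rho^{d/\beta}$ and $n\le m$. So (1) gives $1\le m^2\rho^{2+k/\gamma+d/\beta}$. Since $\delta^2=(\log m/m)^{2/(2+d/\beta)}$, it follows that $\delta^2\lesssim\rho$. ∎

## Appendix C. Proof of Theorem 2

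Take uniform designs and $\mathcal N(0,\sigma_0^2)$ noise. For small constants $c_1,c_2,c_3$, put
$$
h=\delta^{1/\beta},\qquad\tau=\frac{c_1\delta}{\sqrt{\log m}},\qquad b=\frac{c_2\tau}{\sqrt{\log m}},\qquad\theta=c_3b^\gamma.
$$
Let the $\xi_z$ be i.i.d. standard normal, and let $\omega$ be an independent uniform sign. Set
$$
f_1=F_1+\tau\sum_z\xi_z\phi_z,\qquad f_j=F_j\ \ (j\ge2),\qquad g(y)=\omega\theta\cos(y_1/b).
$$
With probability $1-o(1)$ we have $\max_z|\xi_z|\le2\sqrt{\log m}$. Then (3) holds and the model is in $\mathcal P$. Since $\theta\asymp(\delta/\log m)^\gamma$, it suffices to show that the laws of the data given $\omega=\pm1$ have $\mathrm{TV}=o(1)$. The sources $j\ge2$ carry no information.

**Step 1: Replacing the source sample.** Let $\mathsf A=(\tau\phi_z(X_i))_{i,z}$, where $i$ ranges over source 1. With probability $1-o(1)$, every $D_z$ contains at most $2^{d+1}mh^d$ of these points. Jensen's inequality and $\tau^2mh^d=c_1^2$ then give $\|\mathsf A\|_{\rm op}^2\le2^{d+1}c_1^2\le\sigma_0^2$.

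Let $\xi'=\xi+\mathcal N(0,I)$. The source responses can be simulated as
$$(F_1(X_i))_i+\mathsf A\xi'+\mathcal N(0,\sigma_0^2I-\mathsf A\mathsf A^\top).$$
We may therefore reveal $\xi'$ in their place. Given $\xi'$ and all covariates, $\xi\sim\mathcal N(\xi'/2,I/2)$, independently of $\omega$. All mutual informations below are conditional on these variables.

**Step 2: Replacing noise by erasure.** Let $\varphi$ be the noise density. For laws $P,P'$ on $[-\theta,\theta]$,
$$
|P*\varphi(y)-P'*\varphi(y)|\le2\theta\,\mathrm{TV}(P,P')\sup_{|u|\le1}|\varphi'(y-u)|.
$$
Also $P'*\varphi(y)\ge\inf_{|u|\le1}\varphi(y-u)$. Bounding the Kullback divergence by the $\chi^2$ divergence and using Pinsker's inequality, we get
$$\mathrm{KL}(P*\varphi\,\|\,P'*\varphi)\le\eta\,\mathrm{KL}(P\|P'),\qquad\eta=C\theta^2.$$

Put $U_i=g(f(X_i))$ for the target points. If $Z$ collects observations of the other $U_{i'}$, then
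$$I(\omega;Y_i,Z)\le I(\omega;Z)+\eta\, I(\omega;U_i|Z).$$
The right side is the information obtained when $U_i$ is revealed with probability $\eta$ and erased otherwise. As in [10], we make this replacement for each $i$ in turn.

**Step 3: Revealed clusters are small.** Link two revealed points if their sup-distance is at most $2h$. We have $n\eta h^d\lesssim\delta^{2\gamma-2}\log m$, which is polynomially small because $\gamma>1$. Counting spanning trees, the probability that some cluster has more than $J$ points is at most
$$C_J\,m\,(n\eta h^d)^J.$$
This is $o(1)$ for a fixed $J=J(\beta,\gamma,d)$.

**Step 4: Small clusters hide the sign.** A cluster of at most $J$ points involves a set $S$ of at most $2^dJ$ indices $z$. Different clusters involve disjoint sets. The mean $\bar\xi$ of $(\xi_z)_{z\in S}$ has variance $1/(2|S|)$ and is independent of the residuals $\xi_z-\bar\xi$. Since $\sum_z\phi_z=1$, on the cluster
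$$
U_i=\theta\cos(\Theta+\alpha_i),\qquad\Theta=\tau\bar\xi/b+\pi\mathbf 1\{\omega=-1\},
$$
where the $\alpha_i$ depend only on the residuals and the covariates.

For $c_2$ small, the variance $V$ of $\tau\bar\xi/b$ is at least $4\log m$. By its Fourier series, the law of $\Theta$ modulo $2\pi$ is within $\sum_{r\ge1}e^{-r^2V/2}\le2m^{-2}$ of uniform in total variation, for either sign. There are at most $m$ clusters, so the two laws of the erased data have $\mathrm{TV}=o(1)$.

For a uniform sign, $\mathrm{TV}^2/2\le I\le\mathrm{TV}$. Step 2 therefore transfers the conclusion to the original data. ∎

## Appendix D. Proof of Theorem 3

We hide a perturbation of $g$ by moving the sources in the opposite direction at the target points, while leaving each source unchanged at its own sample points. Such a move depends on the sample locations, whereas a prior cannot. Lemma 4 shows that correlating the sources with the design densities has the same effect on all configurations of bounded size.

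### D.1. Translations that depend on the configuration

Fix a measurable space $\mathcal Z$, a finite-dimensional normed space $\mathcal U$, an integer $K\ge1$ and $\varpi\in(0,1)$. A *state* is a pair $(p,u)$, with $p:\mathcal Z\to[1-\varpi,1+\varpi]$ measurable and $u$ in the unit ball of $\mathcal U$.

A *rule* assigns a vector $U_\zeta\in\mathcal U$ to each $\zeta\in\mathcal Z^r$, $1\le r\le K$, symmetrically in $\zeta_1,\dots,\zeta_r$. Its *cost* is at most $\Lambda$ if, for each $r$, it has a countable expansion
$$
U_\zeta=\sum_\nu c_\nu u_\nu\prod_{i=1}^rq_{\nu i}(\zeta_i),\qquad\|u_\nu\|\le1,\quad|q_{\nu i}|\le1,\quad\sum_\nu|c_\nu|\le\Lambda,
$$
with measurable real functions $q_{\nu i}$.

**Lemma 4 (Translation).** Let $\mathcal V$ be a normed space of dimension at most $M$. Let $\Delta\mapsto U^\Delta$ be a linear map from $\mathcal V$ to rules, with cost at most $\Lambda\|\Delta\|$. There are $c=c(K,M,\varpi)>0$ and probability measures $\pi_\Delta$, for $\|\Delta\|\le c/\Lambda$, on a common countable set of states, such that
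$$
\int\prod_{i=1}^rp(\zeta_i)\,P(u)\,d\pi_\Delta=\int\prod_{i=1}^rp(\zeta_i)\,P(u-U^\Delta_\zeta)\,d\pi_0 \tag{4}
$$
for all $1\le r\le K$, all $\zeta\in\mathcal Z^r$ and all polynomials $P$ on $\mathcal U$ of degree at most $K$. The map $\Delta\mapsto\pi_\Delta$ is continuous in total variation.

*Proof.* **Step 1: A generator.** Write $T_{\zeta,P}(p,u)=\prod_ip(\zeta_i)P(u)$. Fix a rule of cost at most $\Lambda$. For each $r$ and $\nu$, consider
$$
p'=s_0+p\sum_{i=1}^rs_iq_{\nu i},\qquad u'=w_0u+w_1u_\nu.
$$
This is a state whenever $|s_0-1|\le\varpi/2$, $|s_i|\le\varpi/(4K)$ for $i\ge1$, and $|w_0|,|w_1|\le1/2$.

Consider the functional that sets $s_0=0$ and $w_0=1$, and differentiates once at zero in each of $s_1,\dots,s_r,w_1$. On polynomials of degree at most $K$ in each variable, Lagrange interpolation represents it by a finitely supported signed measure on the allowed parameter box. The total variation of this measure depends only on $K$ and $\varpi$.

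Apply the functional to $T_{\zeta,P}(p',u')$, where $\zeta$ has length at most $K$. At $s_0=0$, the product $\prod_ip'(\zeta_i)$ is homogeneous in $s_1,\dots,s_r$, of degree the length of $\zeta$. So the result vanishes unless this length is $r$, and then it equals
$$
\prod_ip(\zeta_i)\ \partial_{u_\nu}P(u)\sum_{\varsigma\in\mathfrak S_r}\prod_iq_{\nu i}(\zeta_{\varsigma(i)}).
$$
Push the signed measures forward to states, and sum them over $r$ and $\nu$ with weights $c_\nu/r!$. This gives a signed kernel $N$ of total variation at most $C_*\Lambda$, where $C_*=C_*(K,\varpi)$. By symmetry of the rule,
$$
N1=0,\qquad NT_{\zeta,P}=T_{\zeta,\,\partial_{U_\zeta}P}. \tag{5}
$$

**Step 2: Positivity.** Take an Auerbach basis of $\mathcal V$, that is, a basis of unit vectors whose coordinate functionals have norm one. Let $N_1,N_2,\dots$ be the kernels of the corresponding rules. Put $\bar N=\sum_i|N_i|$ and $\eta=1/(4C_*M\Lambda)$. Starting from the point mass $\mathsf e$ at the state $(1,0)$, define the probability measure
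$$\pi_0\ \propto\ \sum_{i\ge0}\mathsf e\,(2\eta\bar N)^i.$$
The series converges, and $\pi_0(\eta\bar N)\le\pi_0/2$.

For $\|\Delta\|\le\eta$, let $N_\Delta$ be the combination of the $N_i$ given by the coordinates of $\Delta$. It satisfies (5) for the rule $U^\Delta$, and $|N_\Delta|\le\eta\bar N$. Set $\pi_\Delta=\pi_0e^{-N_\Delta}$. Then
$$|\pi_\Delta-\pi_0|\le(e^{1/2}-1)\pi_0,$$
so $\pi_\Delta\ge0$. By (5), $\pi_\Delta$ has mass one, and Taylor's formula gives (4). ∎

### D.2. Two rules

**Lemma 5 (Truncated Lagrange polynomials).** For $1\le r\le K$ and an integer $J\ge0$, there are polynomials $\mathsf L(\,\cdot\,;x_1,\dots,x_r)$ of degree less than $K$, indexed by $D^r$ and symmetric in $x_2,\dots,x_r$, with the following properties.

1. $\mathsf L$ vanishes at $x_2,\dots,x_r$, and $\mathsf L(x_1;x)\in[0,1]$. For $r=1$, $\mathsf L=1$.
2. For each $x_1$, the set of $(x_2,\dots,x_r)$ with $\mathsf L(x_1;x)\ne1$ has measure $O(2^{-dJ}(J+1)^K)$.
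3. $\mathsf L(\,\cdot\,;x)=\sum_\nu c_\nu u_\nu\prod_iq_{\nu i}(x_i)$, where the $u_\nu$ are monomials, $|q_{\nu i}|\le1$ and $\sum|c_\nu|=O(2^J(J+1)^K)$.

*Proof.* Let $\chi_0$ be smooth with values in $[0,1]$, equal to one on $[-2,2]^d$ and supported in $[-4,4]^d$. Put $\chi=\chi_0-\chi_0(2\,\cdot)\ge0$ and $\Gamma(w)=\chi(w)w/|w|_2^2$. The function $\Gamma$ is smooth, since $\chi$ vanishes near zero. Define
$$
\mathsf L(y;x)=\sum_{\substack{j_2,\dots,j_r\ge0\\ j_2+\dots+j_r\le J}}\ \prod_{i=2}^r2^{j_i}(y-x_i)\cdot\Gamma\big(2^{j_i}(x_1-x_i)\big).
$$
At $y=x_1$, the factors equal $\chi(2^{j_i}(x_1-x_i))$. Since $\sum_{j\ge0}\chi(2^jw)=1$ for $0<|w|_\infty\le2$, property 1 follows.

If $\mathsf L(x_1;x)\ne1$, there are $j_i\ge0$ with sum $J+1$ such that $|x_1-x_i|_\infty\le4\cdot2^{-j_i}$ for all $i\ge2$. A union bound gives property 2.

Finally, expand $\Gamma(2^j\cdot)$ in a Fourier series of period $8$. The coefficients are $8^{-d}2^{-jd}\hat\Gamma(2^{-j}\pi\nu/4)$, $\nu\in\mathbb Z^d$. Their absolute sum is bounded uniformly in $j$, because $\hat\Gamma$ decays rapidly. Each exponential in $x_1-x_i$ splits into products of sines and cosines of $x_1$ and of $x_i$. Each of the at most $(J+1)^K$ summands of $\mathsf L$ thus contributes $O(2^J)$ to $\sum|c_\nu|$. ∎

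Let $I\subset[k]$ be a set of *active* sources, and let $\mathcal Z=D\times(\{0\}\cup I)$. The label $0$ denotes the target. Let $\mathcal V$ and $\mathcal U_0$ be finite-dimensional spaces of smooth functions on $D$, and give $\mathcal U=\mathcal U_0^I$ the maximum norm. For $u\in\mathcal U$ and $\Delta\in\mathcal V$, write
$$
u(x,j)=u_j(x)\ \ (j\in I),\qquad u(x,0)=\sum_{j\in I}u_j(x),\qquad\Delta(x,j)=\Delta(x)\mathbf 1\{j=0\}.
$$

**Rule I, used when $\beta\le1$.** Give $\mathcal V$ the $C^1$ norm and take $\mathcal U_0=\mathcal V$. If some label of $I$ is absent from $\zeta$, let $U^\Delta_\zeta$ equal $\Delta$ in the first such coordinate and zero in the others. Otherwise set $U^\Delta_\zeta=0$, and call $\zeta$ *bad for every $i$*. The rule depends only on the labels, so its cost is at most $\Lambda\|\Delta\|$ with $\Lambda=(k+1)^K$.

**Rule II, used when $\beta>1$, with $I=\{1\}$.** Give $\mathcal V$ the sup norm. Let $\mathcal U_0$ be the polynomials of degree less than $K$, with the $\ell^1$ norm of the coefficients. Set
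$$U_\zeta^\Delta=\sum_i\Delta(\zeta_i)\,\mathsf L(\,\cdot\,;x_i,x_{-i}),$$
and call $\zeta$ *bad for $i$* if $\mathsf L(x_i;x_i,x_{-i})\ne1$. By Lemma 5, we may take $\Lambda\asymp2^J(J+1)^K$.

Both rules satisfy
$$
|\Delta(\zeta_i)-U_\zeta^\Delta(\zeta_i)|\le|\Delta(\zeta_i)|\,\mathbf 1\{\zeta\text{ is bad for }i\}. \tag{6}
$$

### D.3. The lower bound

Fix a smooth $\psi$, supported in $[-1,1]^k$, with $\psi(0)=1$.

**Step 1: Reductions.** First take $b=\rho_0^{1/\gamma}$ and $f=F$ with $h^\beta\le b$, with uniform designs and Gaussian noise. Compare $g=0$ with $g=c\rho_0\psi(\cdot/b)$. By (2), the Kullback divergence is $O(c^2n\rho_0^2b^k)=O(c^2)$. Taking $c$ small proves $\mathcal R\gtrsim\rho_0$.

If $\rho_-\le\delta^\gamma$, then $\log m\lesssim\log n$, and Theorem 2 gives the remaining claim. We may thus assume $\rho_->\max(\rho_0,\delta^\gamma)$.

From now on the $t_j$ are evaluated at $\rho_-$, and $b=\rho_-^{1/\gamma}\ge\delta$. Since $\rho_->\rho_0$, we have $t_1<1$, that is, $\rho_-<m^{-\beta/d}$. Choose the scale as follows.

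- If $\beta\le1$, take $I=\{j:t_j<1\}$ and $h=n^{-\epsilon}\rho_-^{1/\beta}$. Then $m_jh^d=n^{-\epsilon d}t_j^d$ for $j\in I$.
- If $\beta>1$, take $I=\{1\}$ and $h=n^{-\epsilon}m^{-1/d}$, and choose $J$ with $2^{-J}\le t_1<2^{1-J}$. Then $J\lesssim\log n$.

In both cases,
$$
n\rho_-^2b^k\prod_{j\in I}t_j^d=1,\qquad m_jh^d\le n^{-\epsilon d}\ \ (j\in\{0\}\cup I),\qquad n^{-\epsilon-\frac1{2\beta}}\le h\le m^{-1/d}. \tag{7}
$$
Moreover $q:=h^\beta/b\le n^{-c_*}$, where $c_*=\beta/d-\beta/(2\beta+d)>0$.

Fix integers $R\ge1/c_*$ and $K$ such that $h^{-d}n^{-\epsilon dK}\le1/n$. Fix $\varpi$ so small that any product of $2^dR$ numbers in $[1-\varpi,1+\varpi]$ lies between $(A\wedge4)^{-1/2}$ and $(A\wedge4)^{1/2}$.

**Step 2: The priors.** We must hide $\theta\psi(f/b)$, which changes whenever $f$ is perturbed. We therefore work in $R$ rounds, each hiding the change caused by the previous one.

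For each round $l\in[R]$ and each $z$, introduce a state $(p_{l,z},u_{l,z})$. Transport it from $D$ to $D_z$, and set $p_{l,z}=1$ outside $D_z$. With $a_l=c_1h^\beta q^{l-1}$, put
$$
v^l=\sum_{l'\le l}a_{l'}\sum_z\phi_zu_{l',z},\qquad f=F+v^R,\qquad \mathsf p=\prod_{l,z}p_{l,z}.
$$
Here $v^0=0$, and the coordinates of $v^l$ outside $I$ vanish. For $c_1$ small, (3) holds for all states. Sample $j\in\{0\}\cup I$ has design density proportional to $\mathsf p(\cdot,j)$, which satisfies Assumption 2. The inactive sources have uniform designs and Gaussian noise, and carry no information.

Define
$$
\Psi(x,w)=\sum_{|\alpha|\le R}\frac{\partial^\alpha\psi(F(x)/b)}{\alpha!}\Big(\frac wb\Big)^\alpha,
$$
$$
S_1=\theta\Psi(\cdot,0),\qquad S_l=\theta\big[\Psi(\cdot,v^{l-1})-\Psi(\cdot,v^{l-2})\big]\quad(l\ge2).
$$
Let $\Delta_{l,z}$ be $S_l/a_l$, restricted to $D_z$ and transported to $D$. It depends only on earlier rounds.

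The function $\Delta_{l,z}$ is a linear combination of products of one function $\partial^\alpha\psi(F/b)$ with at most $R$ coordinates of the $\phi_{z'}u_{l',z'}$, where $l'<l$ and $|z'-z|_\infty\le1$. By induction on $l$, it lies in a deterministic space $\mathcal V_{l,z}$ whose dimension is bounded in terms of $d,k,K,R$. We use this space in Rule I or II, and denote by $\pi^{l,z}_\Delta$ the measures of Lemma 4.

In the norm of that rule, computed on $D$, the functions $\partial^\alpha\psi(F/b)$ are bounded. For the $C^1$ norm this uses $h\le h^\beta\le b$, which holds when $\beta\le1$. In the same norm,
$$\|v^l/b\|\lesssim q,\qquad\|(v^{l-1}-v^{l-2})/b\|\lesssim q^{l-1}.$$
Hence $\|S_l\|\lesssim\theta q^{l-1}$ and $\|\Delta_{l,z}\|\lesssim\theta/a_1$. Lemma 4 therefore applies to every $\Delta_{l,z}$ if $\theta=c_2a_1/\Lambda$ with $c_2$ small. This choice gives
$$
n^{-\epsilon\beta}(\log n)^{-K}\rho_-\lesssim\theta\lesssim n^{-\epsilon\beta}\rho_-. \tag{8}
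$$
Since $\sum_lS_l=\theta\Psi(\cdot,v^{R-1})$, Taylor's formula gives
$$
\Big\|\theta\psi(f/b)-\sum_lS_l\Big\|_\infty\lesssim q^R\le1/n. \tag{9}
$$

Let $\iota\in C_c^\infty(\mathbb R^k)$ equal $\sum_{j\in I}y_j$ on $[-\sigma,\sigma]^k$, and let $\lambda'\in(0,1]$ be small. The two hypotheses are as follows.

- $\mathcal H_0$: the map is $g=\lambda'\iota$, and all states are independent with laws $\pi_0^{l,z}$.
- $\mathcal H_1$: the map is $g=\lambda'(\iota+\theta\psi(\cdot/b))$. Given the earlier rounds, the states of round $l$ are independent with laws $\pi^{l,z}_{\Delta_{l,z}}$.

Both maps lie in $\text{Höl}(\gamma,L)$, since $\theta\le b^\gamma$. Their values at $0$ differ by $\lambda'\theta$.

Active source responses are $\sigma_0y$ and target responses are $\lambda'\sigma_0y$, where $y=\pm1$ has probability $(1+y\,\mathsf s/\sigma_0)/2$. The *signal* $\mathsf s$ is $f_j(x)$ for source $j$ and $g(f(x))/\lambda'$ for the target. By Lemma 2, $|\mathsf s|\le\sigma_0/2$. Both priors are supported in $\mathcal P$.

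**Step 3: Poissonization and intermediate experiments.** Replace sample $j\in\{0\}\cup I$ by a Poisson sample with covariate intensity $4m_j\mathsf p(\cdot,j)$. Its mean size is at least $2m_j$. With probability $1-o(1)$, a sample of the original size and law can be drawn from it. It therefore suffices to compare the Poisson experiments.

Under $\mathcal H_1$, replace the target signal by $\sum_{j\in I}f_j+\sum_{l,z}\phi_zS_l$. By (9), this costs $\mathsf H^2=O(1/n)$.

Divide the states into $2^dR$ *layers*, according to the round and to $z$ modulo $2$, with earlier rounds first. The cubes $D_z$ of one layer are disjoint. Starting from $\mathcal H_0$, switch the layers one at a time. To switch a layer is to draw its states from $\pi^{l,z}_{\Delta_{l,z}}$ and to add its terms $\phi_zS_l$ to the target signal. The last experiment is the modified $\mathcal H_1$.

Consider one switch, and condition on all the other layers. They have the same joint law before and after the switch. Neither their laws nor their added signals depend on the current layer, because the later layers still follow the deterministic laws $\pi_0^{l,z}$. After conditioning, the observations in the cubes of the current layer are independent from cube to cube. The remaining observations are independent of these, and have the same law in both experiments.

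**Step 4: One cube.** On the set of triples $(x,j,y)$ with $x\in D_z\cap[0,1]^d$, let $\mu$ be $\tfrac12m_j\,dx$ times counting measure in $(j,y)$. Its mass is $O(n^{-\epsilon d})$. Write $\zeta=(x,j)$. After the switch, the intensity relative to $\mu$ is
$$
\vartheta(\zeta,y)=4\,\bar p(\zeta)\,p(\zeta)\Big(1+\frac y{\sigma_0}\big[\bar{\mathsf s}(\zeta)+a_l\phi_z(x)\big(u(\zeta)+\Delta(\zeta)\big)\big]\Big),\qquad(p,u)\sim\pi_\Delta,
$$
where $\bar p$, $\bar{\mathsf s}$ and $\Delta=\Delta_{l,z}$ are fixed by the conditioning. Before the switch, the same formula holds with $\Delta=0$. In both cases $1\le\vartheta\le12$.

For $r\le K$, the product of $r$ intensities equals $\prod_ip(\zeta_i)$ times a polynomial in $u$ of degree at most $r$. By (4), its mean under $\pi_\Delta$ equals its mean under $\pi_0$ with each $\Delta(\zeta_i)$ replaced by $\Delta(\zeta_i)-U^\Delta_\zeta(\zeta_i)$. By (6),
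$$
|\varrho_r-\varrho_r'|\lesssim\sum_{i=1}^r|S_l(x_i)|\,\mathbf 1\{j_i=0\}\,\mathbf 1\{\zeta\text{ is bad for }i\}.
$$

Fix the target point $\zeta_i$. Under Rule I, a bad configuration must contain every active label, so the bad choices of the other points have mass $O(\prod_{j\in I}m_jh^d)$. Under Rule II, their mass is $O(2^{-dJ}(J+1)^K)$, by Lemma 5 and (7). Both bounds are $O((\log n)^K\prod_{j\in I}t_j^d)$.

For $r>K$, we have $\|\varrho_r-\varrho'_r\|^2\le(Cn^{-\epsilon d})^r$. Lemma 3 thus bounds the squared Hellinger distance in this cube by a constant times
$$
(\log n)^K\Big(\prod_{j\in I}t_j^d\Big)\,n\int_{D_z\cap[0,1]^d}S_l^2\ +\ n^{-\epsilon dK}.
$$

**Step 5: Conclusion.** We have $|S_l|\lesssim\theta$, and $S_l$ vanishes where $|F|_\infty>b$. The squared Hellinger distance is subadditive over independent cubes and convex under mixing. By (2), (7) and (8), one switch therefore costs
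$$
\mathsf H^2\lesssim(\log n)^K\,n\theta^2b^k\prod_{j\in I}t_j^d+h^{-d}n^{-\epsilon dK}\lesssim(\log n)^Kn^{-2\epsilon\beta}+n^{-1}=o(1).
$$
There are $2^dR$ switches, a fixed number. The laws of the data under $\mathcal H_0$ and $\mathcal H_1$ thus have $\mathrm{TV}=o(1)$, and
$$\mathcal R\gtrsim\theta\gtrsim n^{-\epsilon\beta}(\log n)^{-K}\rho_-.$$
As $\epsilon>0$ is arbitrary, Theorem 3 follows. ∎
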